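# Three Queries Make Bayesian Nets Hard to Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian net (BN) can be scored by the squared error of its answers to a set of probability queries. Greiner, Grove and Schuurmans showed that, unless P = NP, no efficient algorithm can fill in the tables of a given structure so as to come within some small additive constant $\gamma$ of the best score. This paper gives a short proof of that theorem. The reduction uses three queries and no gadgets, and needs only the NP-completeness of Set Splitting. Taking disjoint copies extends the result to every $\gamma<1$, which is best possible. We also give a short proof of their companion sample-size bound, up to a constant factor, without the technical restriction that they conjectured to be unnecessary.

## 1 INTRODUCTION

Suppose we are handed the graph of a Bayesian net, together with some probability queries and their correct answers, and are asked to choose conditional-probability tables (CP-tables) that reproduce those answers as well as possible. The main negative result of Greiner, Grove and Schuurmans [GGS97, Theorem 6] is that this task is intractable, even if we tolerate a small constant of excess error.

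To see what a proof must overcome, consider the usual way of encoding a constraint problem in a BN, with one node for each variable and one for each constraint. Because the learner chooses *all* of the tables, queries must stop it from simply declaring a violated constraint to be satisfied. If each of $m$ constraints gets its own queries, then cheating on one constraint costs only $O(1/m)$. A constant gap would then seem to call for a deep inapproximability result, such as the PCP theorem.

We avoid this by using constraints that can all be tested at once. In Set Splitting, a constraint fails just when its variables are all 0 or all 1. The all-0 and all-1 assignments therefore exhibit every way in which any constraint can fail, and two queries check every relevant table entry. A third query asks that all the constraints hold. Cheating on even one constraint now costs a constant.

Section 2 fixes the notation. Section 3.1 contains the whole proof of the hardness theorem, and Section 3.2 raises the constant to its limit. Section 4, which is independent of Section 3, treats the sample-size bound [GGS97, Theorem 7].

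**Related Results:** The conference paper [GGS97] leaves its proofs to a technical report. We have not seen that report, so we compare our results with the published statements only. The use of variable nodes and constraint nodes goes back to Cooper's proof that inference is NP-hard [Coo90]. Greiner, Su, Shen and Zhou [GSSZ05] prove NP-hardness for the related conditional-likelihood objective; as we recall it, they use a Cooper-style net for 3SAT, with examples that pin down its gates. Valtorta and Loveland [VL92] showed earlier that setting parameters from test cases can be intractable. Kwisthout and van der Gaag [KG08] study parameter tuning, where the reduction is allowed to fix the tables of the gates. What we add is the three-query test. The amplification by independent copies is a standard device.

The rank argument of Section 4 adapts the zero-pattern bound of Rónyai, Babai and Ganapathy [RBG01], together with the familiar trick of taking entrywise powers of a near-identity matrix (see [Alo09]). A bound of the same kind also follows from Warren's theorem by the method of Goldberg and Jerrum [GJ95]; our argument needs no real algebraic geometry.

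## 2 FRAMEWORK

A *structure* is a directed acyclic graph $\langle\mathcal V,E\rangle$ whose nodes are variables with finite domains. We write $\mathcal{BN}(\mathcal V,E)$ for the set of nets obtained by filling in its CP-tables. Such a net $B$ gives each complete tuple the product of one entry from each table. Algorithms output table entries as rational numbers.

A *query* $q$ consists of assignments $\mathbf x,\mathbf y$ to two disjoint sets of variables, and $B$ answers it with $B(q)=B(\mathbf x\mid\mathbf y)$. A *labeled query* is a triple $\langle\mathbf x;\mathbf y;p(\mathbf x\mid\mathbf y)\rangle$, where $p$ is the underlying distribution and $p(\mathbf y)>0$. We abbreviate the label as $p(q)$. A net is *admissible* for some queries if it gives each of their conditioning events positive probability, so that its answers are defined. Only admissible nets are scored. For a list $Q$ of labeled queries, and for a distribution $sq$ over queries, the scores are

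$$
\overline{\mathrm{err}}^Q(B)=\frac1{|Q|}\sum_{q\in Q}[B(q)-p(q)]^2,
\qquad
\mathrm{err}(B)=\sum_q sq(q)\,[B(q)-p(q)]^2 .
$$

Finally, an instance $H$ of *Set Splitting* consists of elements $1,\dots,n$ and a nonempty family of subsets, each of size two or three. A *splitting* is a coloring $\chi:\{1,\dots,n\}\to\{0,1\}$ that is constant on none of these sets. Deciding whether a splitting exists is NP-complete ([Lov73]; [GJ79, problem SP4]). Section 3 uses no other outside result.

## 3 FITTING CP-TABLES IS HARD

### 3.1 THREE QUERIES SUFFICE

**Theorem 1** *Assume $P\ne NP$, and let $\gamma=1/600$. No polynomial-time algorithm, given a structure $\langle\mathcal V,E\rangle$ and labeled queries $Q$, can always return a net $B\in\mathcal{BN}(\mathcal V,E)$ whose score $\overline{\mathrm{err}}^Q(B)$ is within $\gamma$ of optimal. This holds even if $|Q|=3$, all variables are binary, and each node has at most three parents.*

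Given an instance $H$, build a structure with these binary nodes:

- a root $S$;
- for each element $v$, a node $X_v$ whose only parent is $S$;
- for each set $e$, a node $C_e$ whose parents are the $X_v$ with $v\in e$.

Write $\mathbf X\equiv b$ for the event that every $X_v$ equals $b$, and likewise $\mathbf C\equiv b$. Let $Q$ consist of

$$
q_0=\langle \mathbf C\equiv0;\ \mathbf X\equiv0;\ 1\rangle,\qquad
q_1=\langle \mathbf C\equiv0;\ \mathbf X\equiv1;\ 1\rangle,\qquad
q_2=\langle \mathbf C\equiv1;\ S=1;\ 1\rangle .
$$

These labels are genuine for every $H$. They come from the uniform distribution $p$ on three tuples: two with $S=0$, $\mathbf C\equiv0$ and $\mathbf X$ constant, and one with $S=1$, $\mathbf C\equiv1$ and $\mathbf X$ non-constant.

From any net $B$ we read off a coloring $\chi_B$, by letting $\chi_B(v)$ be the more probable value of $X_v$ given $S=1$ (breaking ties toward 0). This takes one table lookup per element.

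**Lemma 2** *(a) If $H$ has a splitting, then some admissible net answers 1 to all three queries.*

*(b) If $B$ is admissible and $\chi_B$ is not a splitting, then the average of its three answers is at most $23/24$.*

**Proof:** (a) Let $\chi$ be a splitting, and make $S$ a fair coin. Given $S=1$, set $X_v=\chi(v)$. Given $S=0$, make the $X_v$ fair coins, so that every conditioning event has positive probability. Set $C_e=0$ exactly when its parents are all equal. All three answers are then 1.

(b) Suppose $\chi_B$ has the constant value $b$ on the set $e$. Let $t$ be the table entry for $C_e=0$ given that all its parents equal $b$. Then

$$
B(q_b)\ \le\ B(C_e=0\mid\mathbf X\equiv b)\ =\ t .
$$

Given $S=1$, the at most three parents of $C_e$ are independent, and each equals $b$ with probability at least $1/2$. Hence

$$
1-B(q_2)\ \ge\ B(C_e=0\mid S=1)\ \ge\ t/8 .
$$

So the three answers fall short of 1 by a total of at least $(1-t)+t/8\ge1/8$, and their average is at most $1-1/24$. ∎

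**Proof of Theorem 1:** Suppose such an algorithm exists. Run it on the instance above, which has polynomial size, and accept $H$ if the returned net $B$ yields a splitting $\chi_B$. We never accept wrongly. Conversely, if $H$ has a splitting, then the optimal score is 0 by (a), so $B$ scores at most $1/600$. A mean of squares is at least the square of the mean, so by (b) any net that does not yield a splitting scores at least $(1/24)^2=1/576$. Thus we accept. This decides Set Splitting in polynomial time. ∎

This proves Theorem 6 of [GGS97] in full. Notice that the reduction never computes the score of $B$, which would itself be an inference problem.

### 3.2 EVERY CONSTANT BELOW ONE

Scores lie in $[0,1]$, so uniform tables are always within 1 of optimal. No smaller constant can be guaranteed.

**Theorem 3** *Theorem 1 holds for every fixed $\gamma\in(0,1)$, with $|Q|$ a constant that depends only on $\gamma$.*

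**Proof:** Choose $r$ with $(1-(23/24)^r)^2>\gamma$, and take $r$ disjoint copies of the structure. For each word $w\in\{0,1,2\}^r$, form a query $q_w$ by conjoining, over all $j$, the consequents of $q_{w_j}$ in copy $j$, and doing the same with the conditioning events. Label it 1, which is its true value under the product distribution $p^{\otimes r}$.

An admissible net $B$ on this structure is a product of admissible nets $B_1,\dots,B_r$, so $B(q_w)=\prod_jB_j(q_{w_j})$. Its average answer is therefore

$$
\frac1{3^r}\sum_wB(q_w)=\prod_{j=1}^r\frac{B_j(q_0)+B_j(q_1)+B_j(q_2)}3 .
$$

If $H$ has a splitting, Lemma 2(a) gives a net with score 0. If no $\chi_{B_j}$ is a splitting, Lemma 2(b) bounds the average answer by $(23/24)^r$, so $B$ scores more than $\gamma$. We can thus decide $H$ by running the algorithm and testing the $r$ colorings. ∎

## 4 HOW MANY QUERIES ARE ENOUGH?

Fix a structure with $N$ nodes and $K$ table entries. Theorem 7 of [GGS97] states that a net that is best on

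$$
\frac1{4\epsilon^2}\Big(\log\frac2\delta+K\log\frac{2K}\epsilon+NK\log(2+c-\log\epsilon)\Big)\tag{1}
$$

random labeled queries is within $\epsilon$ of optimal, with probability at least $1-\delta$. There the nets are required to give each conditioning event probability above $2^{-c^N}$, for some $c>1$, and the authors conjecture that no such restriction is needed. We remove both the restriction and the third term of (1). Our leading constant is larger, and Example 4.1 shows that some increase is unavoidable.

The key fact is that few nets can give noticeably different answers, however small their table entries are.

**Lemma 4** *Let $0<\alpha<1$, and let $B_1,\dots,B_T\in\mathcal{BN}(\mathcal V,E)$ be admissible for $m\ge1$ given queries. If every two of these nets differ by at least $\alpha$ on one of the queries, then $T\le(5m^2/\alpha^3)^K$.*

**Proof:** Let $a_{si}$ be the answer of $B_s$ to query $i$. Cutting $[0,1]$ into half-open intervals of length $\alpha$ gives the crude bound $T\le(1+1/\alpha)^m<e^{m/\alpha}$.

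For query $i$, the probabilities $B(\mathbf x_i,\mathbf y_i)$ and $B(\mathbf y_i)$ are polynomials $f_i(\theta)$ and $g_i(\theta)$ in the vector $\theta\in\mathbb R^K$ of table entries, of degree at most 1 in each entry. Put $\ell=\lceil m/\alpha^3\rceil$ and

$$
P_s=\prod_{i=1}^m\big(g_i^2-(f_i-a_{si}g_i)^2\big)^\ell .
$$

Evaluate $P_s$ at the entries $\theta_t$ of $B_t$, and divide by the positive number $\prod_ig_i(\theta_t)^{2\ell}$, which does not depend on $s$. The result is

$$
A_{st}=\prod_{i=1}^m\big(1-(a_{ti}-a_{si})^2\big)^\ell .
$$

Here $A_{ss}=1$, while $0\le A_{st}\le e^{-\alpha^2\ell}<1/T$ for $s\ne t$. The matrix $A$ is strictly diagonally dominant and hence invertible, so $P_1,\dots,P_T$ are linearly independent. They have degree at most $2m\ell$ in each of $K$ variables. Therefore $T\le(2m\ell+1)^K\le(5m^2/\alpha^3)^K$. ∎

We combine this with the standard uniform deviation inequality ([Pol84]; see [GKKW02, Theorem 9.1]). Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that, for any $M$ points, there are at most $T$ functions such that each member of $\mathcal F$ differs from one of them by less than $\eta/8$ at all those points. Then, on $M$ independent draws, the probability that the sample mean of some member differs from its expectation by more than $\eta$ is at most $8Te^{-M\eta^2/128}$.

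**Theorem 5** *Let $0<\epsilon,\delta<1$, and let $\mathcal B\subseteq\mathcal{BN}(\mathcal V,E)$ be any class of nets admissible for the support of $sq$. Draw*

$$
M\ \ge\ \frac{1024}{\epsilon^2}\Big(\ln\frac8\delta+7K\ln\frac{64K}\epsilon\Big)
$$

*labeled queries independently from $sq$. With probability at least $1-\delta$, any $B^*$ that minimizes the empirical score over $\mathcal B$ satisfies $\mathrm{err}(B^*)\le\epsilon+\inf_{B\in\mathcal B}\mathrm{err}(B)$.*

**Proof:** Put $\alpha=\epsilon/32$. Given $M$ queries, take a maximal subfamily of $\mathcal B$ that is separated as in Lemma 4. Every net in $\mathcal B$ differs from some member by less than $\alpha$ on all these queries, so their squared errors differ by less than $\epsilon/16$.

Apply the inequality above with $\eta=\epsilon/2$, and then use $\ln M\le M/L+\ln L$ with $L=2048K/\epsilon^2$. The probability that some empirical score is off by more than $\epsilon/2$ is at most

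$$
8\Big(\frac{5\cdot2^{15}M^2}{\epsilon^3}\Big)^Ke^{-M\epsilon^2/512}
\ \le\ 8\Big(\frac{5\cdot2^{37}K^2}{\epsilon^7}\Big)^Ke^{-M\epsilon^2/1024}\ \le\ \delta .
$$

Outside this event, every $B\in\mathcal B$ satisfies $\mathrm{err}(B^*)\le\overline{\mathrm{err}}^Q(B^*)+\epsilon/2\le\overline{\mathrm{err}}^Q(B)+\epsilon/2\le\mathrm{err}(B)+\epsilon$, where $Q$ is the sample. ∎

Taking $\mathcal B$ to be the restricted class recovers (1) up to an absolute constant factor. The constant $1/4$ printed in (1) is too small, whether its logarithms are binary or natural.

**Example 4.1** *Take binary variables $S,X_1,X_2,X_3$ with no arcs. Ask $q_b=\langle\mathbf X\equiv b;\,S=b;\,1\rangle$ with probability $0.4$ for $b=0$ and $0.6$ for $b=1$. These labels are correct when $S$ is fair and every $X_i$ equals $S$.*

*Write $u_b=B(\mathbf X\equiv b)=B(q_b)$. We claim that $(1-u_0)^2+(1-u_1)^2\ge1$. By symmetry, assume that the average $z$ of the three entries $B(X_i=1)$ is at most $1/2$. The AM–GM inequality gives $u_0\le(1-z)^3\le1-z$ and $u_1\le z^3$, so the sum is at least $z^2+1-2z^3\ge1$.*

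*If a fraction $w>1/2$ of the sample is $q_0$, the empirical score is therefore at least $(1-w)+(2w-1)(1-u_0)^2$, and it is minimized exactly when $u_0=1$. Such a net has true score $0.6$, whereas $u_1=1$ gives $0.4$. With $S$ fair, both nets lie in the restricted class.*

*By Stirling's formula, $w>1/2$ has probability $0.96^{M/2+o(M)}$. For $\epsilon=0.19$ and fixed $c$, formula (1) gives $M\le10\ln(1/\delta)+O(1)$. So for small $\delta$ the failure probability exceeds $\delta^{1/4}$, and hence exceeds $\delta$.* ∎

## 5 CONCLUSIONS

**Remaining Challenges:** Our hard instances use three queries, and we do not know whether two would do. Their consequents also involve many variables. For queries about a single binary variable, uniform tables score at most $1/4$, so Theorem 3 cannot hold as stated; we have not determined the threshold in that case. Finally, we have made no attempt to optimize the constants in Theorem 5.

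**Contributions:** The inapproximability theorem of [GGS97] follows from two bounds on a single table entry. If a monochromatic set has a small entry $t$, the net misses $q_0$ or $q_1$; if $t$ is large, it misses $q_2$. The same lemma gives the optimal constant, and a separate rank argument removes the restriction from the sample-size bound. Table 1 compares the results.

| Question | [GGS97] | This paper |
|---|---|---|
| Additive error that is NP-hard to achieve | some $\gamma>0$ | $1/600$ with three queries [Th 1]; every $\gamma<1$ [Th 3] |
| Sample size | formula (1), for nets with $B(\mathbf y)>2^{-c^N}$ | $O\big(\epsilon^{-2}(\ln\frac2\delta+K\ln\frac{2K}\epsilon)\big)$, for all admissible nets [Th 5] |

Table 1: Fitting CP-tables to Labeled Queries
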